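# The Limit of Regret-Based Federated Causal Discovery over Large State Spaces, with Unknown Interventions and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

In regret-based federated causal discovery, clients report only how much worse a candidate graph scores than their own best graph. Recent work introduced the Φ-Markov equivalence class for clients subject to unknown interventions, and proposed it as the most that such reports can identify. We determine the actual limit for large-sample likelihood regrets of discrete variables. We allow unrestricted mechanisms, latent confounders and any pattern of shared mechanisms, but no selection bias.

With at least three states per variable, the regrets of almost every model reveal each client's d-separations and, for any two clients, the dependent pairs of variables with no changed mechanism upstream. With sufficiently many states, no further property of the clients' ancestral graphs is identifiable for almost all parameters. The resulting class can be strictly finer than the Φ-class and can be learned with differential privacy, yet orienting edges can take exponentially more clients than with pooled data.

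The main step is a completeness theorem. Over large state spaces, every analytic identity among the clients' conditional mutual informations follows from d-separation and upstream invariance. In particular, Verma constraints add no such identity.

## 1 Introduction

Federated causal discovery (FCD) seeks a causal graph from datasets that cannot be pooled, such as the records of several hospitals (see Guo et al., 2026, for a survey). In the PERI algorithm of Mian et al. (2023), a server proposes graphs and each client answers with one number, its regret. Baldo and Assaad (2025) extend this scheme to clients subject to unknown interventions. Their algorithm, I-PERI, collects the orientations of the clients' completed partially directed acyclic graphs (CPDAGs) into a Φ-CPDAG. They state, without proof, that the corresponding class is the best one recoverable when only regrets are exchanged, and they leave latent variables open.

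For pooled data, the limit under unknown interventions is well understood (Squires et al., 2020; Jaber et al., 2020; Mascaro and Castelletti, 2023). It rests on comparing conditional distributions across datasets. With latent variables, a distribution also obeys equalities beyond conditional independence, known as Verma constraints (Verma and Pearl, 1990; Evans, 2018). Federated methods for confounded data have begun to appear (Hahn et al., 2026). To our knowledge, however, no published result says how much of this information survives in regrets.

The difficulty is the converse. A client can report exponentially many regrets, and the regrets of different clients are functions of shared parameters. Any relation among them, linear or not, might orient an edge. We therefore have to find all such relations.

Work on entropies in causal models has concentrated on inequalities (Chaves et al., 2014; Weilenmann and Colbeck, 2017; Finkelstein et al., 2021). On the side of equalities, Yeung et al. (2002) describe the information measures of Markov random fields. Mohammadi et al. (2018) realize the d-separations of a DAG by Gaussian multi-information and by matroids built on paths. Our tree construction extends their path construction, and our inseparable sets are related to the parametrizing sets of Hu and Evans (2020). The positive half of our result adapts an idea of Tian and Pearl (2001), who detect the descendants of a changed mechanism from changed marginals.

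We make three contributions, all for large-sample likelihood regrets of discrete variables without selection bias.

- **All identities among regrets.** With at least three states per variable, d-separation and upstream invariance generate every linear identity. With sufficiently many states they generate every analytic identity, and the regrets fill an open subset of an explicit linear space (Theorem 3.1).
- **The exact limit.** For sufficiently many states, a property of the clients' ancestral graphs is identifiable for almost all parameters if and only if it is constant on a graphically defined *regret equivalence class* (Theorem 3.3). Latent confounders are allowed, and no client need be observational. Without confounders, equivalent designs produce exactly the same regrets as the state spaces vary (Theorem 3.4).
- **Consequences for FCD.** For almost all parameters, the class can be learned with differential privacy. It can orient all but one edge of a graph whose Φ-CPDAG has no oriented edge. On that graph, with $d$ nodes and large state spaces, doing so takes $d-2$ parametrically intervened clients, where pooled data need $\lceil\log_2 d\rceil$.

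Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries & Problem Setup

**Causal Graphs.** We consider DAGs on $\mathbb V\cup\mathbb U$, where $\mathbb V$ indexes $d$ observed variables and $\mathbb U$ indexes finitely many latent ones. Every node is its own ancestor, and $G\langle j\rangle$ is the subgraph of $G$ induced on the ancestors of $j$. Two distinct observed nodes are *linked* if they have a common ancestor, that is, if the empty set does not d-separate them.

The *latent projection* of a DAG is a graph on $\mathbb V$. It has $u\to v$ when the DAG has a directed path from $u$ to $v$ with latent interior. It has $u\leftrightarrow v$ when the DAG has a path $u\leftarrow\cdots\leftarrow z\to\cdots\to v$ with latent interior. The *districts* of a set $A\subseteq\mathbb V$ are its connected components under bidirected edges inside $A$. A *closed district* is a district together with its parents in the projection.

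In the *maximal ancestral graph* (MAG), $u$ and $v$ are adjacent when they lie in one closed district of the observed ancestors of $\{u,v\}$. This is the inducing path criterion. The edge points from ancestor to descendant, and it is bidirected if neither node is an ancestor of the other. Without latent variables, the MAG is the DAG itself. We use two facts from Richardson and Spirtes (2002, Sections 4 and 8).

- **(M1)** The MAG has the same ancestral relations on $\mathbb V$ as the DAG. Its m-separations are the d-separations of the DAG among observed nodes.
- **(M2)** Let a nonsingular Gaussian vector satisfy the m-separations of a MAG, and let $e_v$ be the residual from regressing $X_v$ on its parents in the MAG. For $u\ne v$, $\operatorname{Cov}(e_u,e_v)=0$ unless $u\leftrightarrow v$.

**Interventions.** There are $K$ clients. We describe their interventions by recording which clients share which mechanisms.

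**Definition 2.1 (Design).** A *design* $\mathcal F$ consists of client DAGs $G_1,\dots,G_K$ on $\mathbb V\cup\mathbb U$, whose union $G$ is acyclic, and an equivalence relation $\sim_j$ on the clients for each node $j$. We require $Pa_k(j)=Pa_l(j)$ whenever $k\sim_j l$, where $Pa_k$ denotes parents in $G_k$. A *model* of $\mathcal F$ assigns one conditional distribution of $X_j$ given its parents to each class of $\sim_j$. Client $k$ observes the marginal $P_k$ on $\mathbb V$ of the product of its mechanisms.

The server does not know the design. It may know that some of the following restrictions hold.

- **(S)** Causal sufficiency: $\mathbb U=\emptyset$.
- **(O)** Observational client: $G_1=G$, and every class of $\sim_j$ that omits client 1 is a singleton. The targets of client $k$ are then $\Phi^k=\{j:k\not\sim_j1\}$.
- **(P)** Parametric interventions: $G_k=G$ for all $k$.

A *setting* is the set of all designs on $\mathbb V$ with $K$ clients that satisfy a chosen subset of these restrictions, possibly none. The setting of Baldo and Assaad (2025) corresponds to (S) and (O).

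**Regret-based Federated Causal Discovery.** Write $h$ for entropy. The multi-information of $T\subseteq\mathbb V$ at client $k$ is
$$m_k(T)=\sum_{v\in T}h(X_v)-h(X_T),\qquad X\sim P_k .$$
The BIC regret of a DAG $H$ on $\mathbb V$, scaled as a log-likelihood per record, converges to
$$R_k(H)=m_k(\mathbb V)-\sum_{v\in\mathbb V}\big[m_k(Pa^H_v\cup\{v\})-m_k(Pa^H_v)\big].$$
Conversely, if $H_T$ is complete on $T$ and has no other edge, then $m_k(T)=R_k(H_\emptyset)-R_k(H_T)$. Knowing all large-sample regrets is thus the same as knowing the *regret vector* $m=(m_k(T))_{k,T}$. It is also the same as knowing all conditional mutual informations among disjoint sets of variables. The masked regrets of I-PERI are functions of $m$ as well, since $m_k$ determines the CPDAG of a faithful client.

Let $\Theta_q(\mathcal F)$ be the open polytope of models in which every node has $q$ states and all probabilities are positive. "Almost every model" refers to Lebesgue measure on it. The map $\theta\mapsto m(\theta)$ is real-analytic, and we denote its image by $\Gamma_q(\mathcal F)$. We write $\Gamma(\mathcal F)$ for the regret vectors of all finite-valued models, with zero probabilities allowed.

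## 3 The Limit of Regret-Based Federated Causal Discovery

A regret averages each mechanism over the distribution of its inputs. After an intervention, the descendants of the target may receive inputs that they rarely saw before, and on those inputs an unchanged mechanism can behave in any way. We should therefore expect regrets to detect invariance only upstream of all changes. This section makes that expectation exact.

### 3.1 The Identities among Regrets

Write $k\equiv_j l$ if $k\sim_i l$ for every ancestor $i$ of $j$ in $G_k$. In that case $G_k\langle j\rangle=G_l\langle j\rangle$, so $\equiv_j$ is an equivalence relation. Put
$$A_{kl}=\{j:k\equiv_j l\}.$$
This set is closed under ancestors, and it has the same induced graph and the same joint law at both clients. Under (O), $A_{1k}$ is the set of non-descendants of $\Phi^k$.

**Definition 3.1 (Stable set).** The *stable set* $B_{kl}$ is the union of all pairs of observed nodes that are linked in $G_k$ and contained in $A_{kl}$.

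Every regret vector lies in the linear space $W(\mathcal F)$ of vectors $w$ that satisfy the following equations, where juxtaposition denotes union.

- **(R0)** $w_k(T)=0$ whenever $|T|\le1$.
- **(R1)** $w_k(Cab)+w_k(C)=w_k(Ca)+w_k(Cb)$ whenever $C$ d-separates $a$ and $b$ in $G_k$.
- **(R2)** $w_k(T)=w_l(T)$ whenever $T\subseteq B_{kl}$.

**Definition 3.2 (Inseparable set).** A set $S\subseteq\mathbb V$ with $|S|\ge2$ is *inseparable* in $G_k$ if no two of its elements are d-separated by the rest of $S$. Among the pairs $(k,S)$ with $S$ inseparable in $G_k$, we identify $(k,S)$ and $(l,S)$ when $S\subseteq A_{kl}$. Let $D=D(\mathcal F)\le K2^d$ be the number of classes.

We assume $D\ge1$ throughout, since otherwise all regrets vanish and all MAGs are empty.

**Theorem 3.1 (Completeness).** *Let $\mathcal F$ be any design.*

*(a) The space $W(\mathcal F)$ has dimension $D$, and the values $w_k(S)$, one for each class, are coordinates on it. For every $q\ge3$, the set $\Gamma_q(\mathcal F)$ spans $W(\mathcal F)$.*

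*(b) For every $q\ge3^D$, the map $m:\Theta_q(\mathcal F)\to W(\mathcal F)$ is a submersion almost everywhere. In particular, $\Gamma_q(\mathcal F)$ has nonempty interior in $W(\mathcal F)$, so no nonzero real-analytic function on $W(\mathcal F)$ vanishes on it.*

For $K=1$, the theorem says that d-separation is complete for identities among the conditional mutual informations of a Bayesian network with hidden variables and large state spaces. For $K>1$, it adds that a mechanism shared downstream of a change imposes no identity.

### 3.2 The Regret Equivalence Class

**Definition 3.3 (Regret equivalence).** The *signature* of a design lists the d-separations among observed nodes in each $G_k$, together with the stable sets $B_{kl}$. Two designs are *regret equivalent* if they have the same signature.

Regret equivalent designs have the same space $W$. The server can read the signature in two steps.

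1. Declare $a$ and $b$ separated by $C$ at client $k$ when $m$ satisfies the equation in (R1).
2. Declare $B_{kl}$ to be the union of the pairs $\{u,v\}$ with $m_k(uv)=m_l(uv)\ne0$.

The second step uses only the regrets of graphs with at most one edge.

**Proposition 3.2.** *For every design, every $q\ge3$ and almost every model in $\Theta_q$, these steps return the signature.*

We now show that no procedure can do better. A *property* $\Pi$ is any statement about the client MAGs $(M_1,\dots,M_K)$, such as "$u$ is an ancestor of $v$ at client 1". Under (S), this covers every statement about the server and client DAGs.

A *test* is a Borel set of regret vectors on which the server asserts $\Pi$. Elsewhere the server abstains. The test is *sound at $q$* if, for every design in the setting that violates $\Pi$, it accepts almost no model in $\Theta_q$. A test may depend on $q$, and it may err on any null set of models of each design. Thus it may rely on any faithfulness assumption that holds almost everywhere.

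**Theorem 3.3 (Exact limit).** *Fix a setting, a design $\mathcal F$ in it, and a property $\Pi$.*

*(a) Suppose that $\Pi$ holds for every design in the setting that is regret equivalent to $\mathcal F$. Then there is a test that, for every $q\ge3$, is sound and accepts almost every model of $\mathcal F$.*

*(b) Otherwise, for all sufficiently large $q$, every test that is sound at $q$ abstains on a subset of $\Theta_q(\mathcal F)$ of positive measure.*

*(c) In case (b), if the setting imposes (S) and $q\ge3^D$, then every test that is sound at $q$ abstains on almost all of $\Theta_q(\mathcal F)$.*

Without confounders there is also a statement about every individual model.

**Theorem 3.4 (Characterization under causal sufficiency).** *Two designs satisfying (S) have $\Gamma(\mathcal F)=\Gamma(\mathcal F')$ if and only if they are regret equivalent.*

The two designs keep their own intervention targets in this statement. It therefore applies even if the server knows, for instance, that each client has a single target.

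**Corollary 3.5.** *Under (S) and (O), a DAG $G'$ is the server DAG of a design regret equivalent to $\mathcal F$ if and only if it has the skeleton of $G$ and, for every $k$:*

1. *the restriction of $G'$ to the skeleton of $G_k$ has the v-structures of $G_k$;*
2. *no edge of $G'$ enters $B_{1k}$ from outside.*

*If (P) also holds, the orientations common to these DAGs are obtained from the CPDAG of $G$ by directing outward every edge with exactly one endpoint in some $B_{1k}$, and then applying Meek's four rules.*

Regret equivalent designs have the same client CPDAGs, so every orientation of the Φ-CPDAG is retained.

### 3.3 Privacy Guarantees

Let client $k$ hold $n^k\ge3$ independent records. Its empirical multi-information $\hat m_k(T)$ is a difference of two unpenalized regrets per record.

**Proposition 3.6.** *Let each client release $\hat m_k$ once, with independent Laplace noise of scale $2^{d+1}(d+1)\log n^k/(\epsilon n^k)$ in each coordinate. This release is $\epsilon$-differentially private with respect to replacing one record. Let $n=\min_k n^k$, and let the server run the two steps with tolerance $n^{-1/4}$. For fixed $\epsilon>0$, $q\ge3$ and almost every model, it returns the signature with probability tending to one as $n\to\infty$.*

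## 4 Examples

**Beyond the Φ-CPDAG.** Assume (S) and (O). Take the chain $1\to2\to3$, and let a second client apply a parametric intervention to node 3. The Φ-CPDAG has no oriented edge. For almost every model, $I(X_1;X_2)$ agrees across the clients while $I(X_2;X_3)$ and $I(X_1;X_3)$ do not. Hence $B_{12}=\{1,2\}$, and Corollary 3.5 orients $2\to3$. So the Φ-class is not the limit of private regret-based discovery for generic parameters. The improvement uses genericity across clients, which is stronger than faithfulness within each client.

**The cost of sharing only regrets.** Assume (S), (O) and (P), and let $G$ be the complete DAG with order $1,\dots,d$, where $d\ge3$. Again the Φ-CPDAG has no oriented edge. Each $B_{1k}$ is empty or is an initial segment with at least two nodes. These segments cut the order into at most $K$ blocks, and Corollary 3.5 allows any permutation within blocks.

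For large $q$, at least $d(d/K-1)/2$ edges therefore have no identifiable orientation, and the edge between 1 and 2 never has one. Orienting all other edges requires $d-2$ intervened clients, and the targets $\{3\},\dots,\{d\}$ achieve this.

Pooled data orient every edge with exactly one endpoint in a target set, under the usual interventional faithfulness assumptions (Yang et al., 2018; Squires et al., 2020). Choosing targets by the binary digits of the node indices then orients all edges with $\lceil\log_2d\rceil$ intervened clients (cf. Eberhardt et al., 2005).

**A Verma constraint.** Take one client with edges $1\to2\to3\to4$ and $1\to3$, and a latent common cause of 2 and 4. There is no d-separation among observed nodes. The distribution obeys a Verma constraint: $\sum_{x_2}P(x_2|x_1)P(x_4|x_1,x_2,x_3)$ does not depend on $x_1$. Still, by Theorem 3.1, the regrets fill an open set in all 11 dimensions for large $q$.

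The constraint does leave an inequality. Cutting the edges into node 3, in the manner of Janzing et al. (2013), gives $Q=P(x_1,x_2)P(x_3)P(x_4|x_1,x_2,x_3)$. Under $Q$, the variable $X_1$ is independent of $(X_3,X_4)$. Therefore
$$I(X_1;X_3,X_4)\le \mathrm{KL}(P\|Q)=I(X_3;X_1,X_2),$$
which is equivalent to $I(X_1;X_4|X_3)\le I(X_2;X_3|X_1)$.

Exchanging node 1 with 3 and node 2 with 4 gives a regret equivalent design with the opposite inequality. The two sets of regret vectors thus have disjoint interiors. Hence Theorem 3.4 fails with confounders, and Theorem 3.3(b) does not follow from equality of dimensions. Its proof constructs a further design with the required MAGs.

## 5 Discussion and Conclusion

Over large state spaces, regrets generically identify the clients' d-separations and stable sets, and nothing else about their ancestral graphs. This holds with or without latent confounders and with or without an observational client. The loss relative to pooled data comes from the form of the message, since suitably scaled privacy noise costs nothing further in the limit.

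The results have four limitations.

1. The converse needs many states. We have not optimized the bound $3^D$, and the threshold in Theorem 3.3(b) is not explicit. Some growth is necessary in Theorem 3.1(b), because a single-client chain has $D=\binom d2$ and fewer than $dq^2$ parameters. Small state spaces or parametric families may reveal more.
2. The converse concerns the large-sample limit of regrets per record. It does not address information in their sampling fluctuations.
3. With confounders, we rule out identification for almost all parameters. Inequalities may still be informative on part of the parameter space.
4. We do not treat selection bias or computational cost. The protocol in Section 3.3 sends $2^d$ numbers per client.

## Appendix A: Proofs

The *saturation* $\mathcal F^{\rm sat}$ is the design obtained by replacing each $\sim_j$ with $\equiv_j$. It has the same graphs and the same sets $A_{kl}$ as $\mathcal F$.

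A *Gaussian model* has mechanisms $X_j=\sum_i\lambda_{ij}X_i+\varepsilon_j$, where $i$ ranges over the parents and the noises are independent centered normals of positive variance. Its regret vector is defined with differential entropies and also satisfies (R0)–(R2).

Primes denote the objects of other designs. If $\mathcal F$ and $\mathcal F'$ are regret equivalent, then $G_k$ and $G'_k$ have the same linked pairs. For each such pair,
$$\{u,v\}\subseteq A_{kl}\iff\{u,v\}\subseteq B_{kl}\iff\{u,v\}\subseteq A'_{kl}.\tag{1}$$

### A.1 Trees for inseparable sets

**Lemma A.1.** *If $S$ is inseparable in $G_k$, then $G_k$ has a subgraph $H$ containing $S$ whose skeleton is a tree, such that all sinks and leaves of $H$ lie in $S$ and every element of $S$ is a sink or a leaf.*

*Proof.* Restrict $G_k$ to the ancestors of $S$. Let $v$ be the last element of $S$ in a topological order, so that $v$ has no children. Let $C$ be the connected component of $v$ after deleting all edges out of nodes of $S$, and put $C_0=\{v\}\cup(C\setminus S)$.

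All children of nodes of $C_0$ lie in $C$, and so does $Pa_k(C)\setminus S$. Hence, in the moral graph of the restricted DAG, every neighbor of a node of $C_0$ lies in $C\cup Pa_k(C)$. It lies in $C_0$ if it is outside $S$. For $s\in S\setminus\{v\}$, inseparability and the moralization criterion (Lauritzen et al., 1990) give a path from $v$ to $s$ in that moral graph with interior outside $S$. Therefore $S\subseteq C\cup Pa_k(C)$.

Every node of $C\setminus S$ has an outgoing edge. Select one for each such node. The selected edges form a forest, since an undirected cycle in a DAG contains a node with two outgoing edges. Extend the forest to a spanning tree of $C$ using undeleted edges. Attach each $s\in S\setminus C$ by one edge to a child in $C$.

Now the nodes of $S\cap C$ are sinks, those of $S\setminus C$ are leaves, and all other nodes have an outgoing edge. Repeatedly remove leaves outside $S$. The only edge of such a leaf is outgoing, so no new sink appears. ∎

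Over any field, give each source of $H$ a free value and each other node the sum of its parents in $H$. For $T\subseteq S$, let $r(T)$ be the rank of the resulting linear forms at the nodes of $T$.

**Lemma A.2.** $\ \beta:=\sum_{T\subseteq S}(-1)^{|T|}r(T)=\pm1$.

Up to sign, this is Crapo's (1967) invariant of a series-parallel matroid (Brylawski, 1971). We give a direct proof.

*Proof.* Consider, more generally, a tree with leaf set $S$ and one variable on each edge. Each interior vertex is either a *copy* vertex, whose incident variables agree up to prescribed signs, or a *sum* vertex, at which a signed sum of the incident variables vanishes. Let $r(T)$ be the dimension of the projection of the solution space onto the edges at the leaves in $T$.

Our system has this form. Sources outside $S$ become copy vertices. A node with both parents and children splits into a sum vertex joined to a copy vertex. A sink $s$ becomes a sum vertex with a new leaf $s$.

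We use induction on the number of edges. A single edge gives $\beta=-1$. An interior vertex of degree two can be suppressed without changing $r$. Otherwise $|S|\ge3$, and some interior vertex is adjacent to two leaves $s,t$. Delete $t$, and let $r'$ and $\beta'$ refer to the smaller system. For $T\subseteq S\setminus\{s,t\}$ we have $r(T)=r'(T)$, and there are two cases.

- At a copy vertex, $r(Ts)=r(Tt)=r(Tst)=r'(Ts)$. Hence $\beta=\beta'$.
- At a sum vertex, $r(Ts)=r(Tt)=r'(T)+1$ and $r(Tst)=r'(Ts)+1$. The constants cancel in the alternating sum because $S\setminus\{s,t\}\neq\emptyset$. Hence $\beta=-\beta'$. ∎

### A.2 Completeness

**Lemma A.3.** *The $D$ values in Theorem 3.1(a) are coordinates on $W(\mathcal F)$. This space is spanned by the regret vectors of each of the following families:*

1. *the three-state models of $\mathcal F$, with zero probabilities allowed;*
2. *the Gaussian models of $\mathcal F^{\rm sat}$.*

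*Proof.* **Upper bound.** Every element of an inseparable set $S$ is linked to another. Otherwise its ancestors would be disconnected from the remaining ancestors of $S$. So $S\subseteq A_{kl}$ implies $S\subseteq B_{kl}$.

Suppose $w\in W$ vanishes at one representative of each class. By (R2), $w_k(S)=0$ for every $S$ inseparable in $G_k$. For any other set $T$ with $|T|\ge2$, (R1) expresses $w_k(T)$ through smaller sets. By induction $w=0$, so $\dim W\le D$.

**Lower bound.** Fix $S$ inseparable in $G_k$. In the span of either family we construct a vector $f$ such that
$$f_k(S)\ne0,\qquad f_l(T)=0\ \text{ unless }S\subseteq T\cap A_{kl}.\tag{2}$$
Take one such vector for each class and order the classes by $|S|$. The values of these vectors at the $D$ representatives form a triangular matrix with nonzero diagonal. This proves all claims, so it remains to construct $f$.

For a distribution $P$ that factorizes over $G_k$, with multi-information $m_P$, define
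$$L(P)_l(T)=m_P(T\cap A_{kl}).$$

If $P$ is binary, then $L(P)$ belongs to family 1. To see this, add a state $\bot$. A mechanism that client $k$ does not use always outputs $\bot$. A mechanism that client $k$ uses outputs $\bot$ if some parent equals $\bot$, and follows $P$ otherwise. At client $l$, the nodes of $A_{kl}$ then follow $P$ and all others are constant.

If $P$ is Gaussian, then $L(P)$ belongs to family 2. Let the $\equiv_j$-class of $k$ use the mechanism of $P$, and let all other classes output independent noise.

Now take $H$ from Lemma A.1 and choose $P$ as follows. Sources of $H$ and nodes outside $H$ are independent fair bits in the binary case, and independent standard normals in the Gaussian case. Every other node is the sum of its parents in $H$. In the binary case the sum is modulo 2. In the Gaussian case we add noise of variance $\eta$.

For $Z\subseteq S$, let $P^Z$ be obtained by replacing the variables in $Z$ with independent noise, keeping the joint law of the others. This distribution still factorizes over $G_k$. Indeed, a replaced sink affects no other node. A replaced source has a single child in $H$, which can generate the missing summand privately. Since $m_{P^Z}(T)=m_P(T\setminus Z)$, the vector
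$$f=\sum_{Z\subseteq S}(-1)^{|Z|}L(P^Z)$$
satisfies the second condition in (2): if $s\in S$ is outside $T\cap A_{kl}$, then terms that differ only in $s$ cancel.

Finally, $f_k(S)=\pm\sum_{T\subseteq S}(-1)^{|T|}h(X_T)$ with $X\sim P$, because the terms $\sum_{v\in T}h(X_v)$ cancel when $|S|\ge2$. In the binary case $h(X_T)=r(T)\log2$, so $f_k(S)\ne0$ by Lemma A.2.

In the Gaussian case, $X_T$ has covariance $\Sigma_0+\eta\Sigma_1$. Both matrices are positive semidefinite, $\Sigma_0$ has rank $r(T)$, and $\Sigma_0+\Sigma_1$ is nonsingular. Simultaneous diagonalization gives
$$h(X_T)=\tfrac12\big(|T|-r(T)\big)\log\eta+O(1)\qquad(\eta\to0).$$
Thus $f_k(S)=\pm\frac12\log\eta+O(1)$, which is nonzero for small $\eta$. ∎

We need two elementary inclusions:
$$\Gamma_q\subseteq\Gamma_{q+1},\qquad\Gamma_q+\Gamma_{q'}\subseteq\Gamma_{qq'}.\tag{3}$$
For the first, split one state of each node by a private fair coin that its children ignore. For the second, run two models independently and let each node carry the pair of values, as in Zhang and Yeung (1997).

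**Proof of Theorem 3.1.** Family 1 lies in the closure of $\Gamma_3$. Part (a) therefore follows from Lemma A.3 and (3).

For (b), the images of the differentials of $m$ at the points of $\Theta_3$ together span $W$. Otherwise some nonzero functional on $W$ would be constant on $\Gamma_3$. Since $0\in\Gamma_3$, it would vanish there, contradicting (a).

Choose $D$ points whose differentials already span $W$. The map $(\theta_1,\dots,\theta_D)\mapsto\sum_i m(\theta_i)$ is a submersion at that tuple. By (3), $\Gamma_q$ then has interior for all $q\ge3^D$. Sard's theorem gives a regular point of $m$ in $\Theta_q$. Some $D\times D$ minor of the Jacobian is thus a nonzero analytic function on the connected set $\Theta_q$, and it vanishes only on a null set. ∎

**Lemma A.4.** *Let $q\ge3^D$ and let $E$ be a Borel set. Then $m^{-1}(E)$ is null in $\Theta_q$ if and only if $E\cap\Gamma_q$ is null in $W$.*

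*Proof.* The critical points are null by Theorem 3.1, and the critical values are null by Sard's theorem. Cover the regular points by countably many charts in which $m$ is a coordinate projection of a box. Apply Fubini's theorem in each chart. ∎

**Proof of Proposition 3.2.** The procedure tests finitely many linear functionals. By analyticity and Theorem 3.1(a), for almost every $\theta$, each of them vanishes at $m(\theta)$ exactly when it vanishes on $W$.

The functional in (R1) is a conditional mutual information. Faithful multinomial distributions exist for every DAG (Meek, 1995b), so it vanishes on $W$ exactly under d-separation.

An unlinked pair has $w_k(uv)=0$ on $W$. A linked pair is inseparable, so $w_k(uv)$ is one of the coordinates. If that pair is not contained in $A_{kl}$, then $w_l(uv)$ is either identically zero or a different coordinate. Hence step 2 selects exactly the linked pairs in $A_{kl}$. ∎

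This proof also shows that $W(\mathcal F)$ determines the signature.

### A.3 Designs with identical regrets

**Lemma A.5.** *For every design, $\Gamma(\mathcal F^{\rm sat})=\Gamma(\mathcal F)$.*

*Proof.* Every model of $\mathcal F$ is a model of $\mathcal F^{\rm sat}$. For the converse, define tags recursively: $t_k(j)$ consists of the $\sim_j$-class of $k$ and the tags $t_k(i)$ of the parents $i\in Pa_k(j)$. Then $t_k(j)=t_l(j)$ exactly when $k\equiv_jl$.

Given a model of $\mathcal F^{\rm sat}$, let each node carry a tag as well as a value. A mechanism of $\mathcal F$ computes its tag from the tags of its parents, and draws its value from the mechanism of $\mathcal F^{\rm sat}$ that this tag names. It acts arbitrarily on combinations of tags that occur at no client. Within a client the tags are constant, so the regret vector is unchanged. ∎

**Proof of Theorem 3.4.** If $\Gamma(\mathcal F)=\Gamma(\mathcal F')$, their spans agree, and so do the signatures.

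Conversely, let the designs be regret equivalent and take a finite-valued model of $\mathcal F$. Each $P_k$ factorizes over $G'_k$, which is Markov equivalent to $G_k$. We build a model of $(\mathcal F')^{\rm sat}$.

If $v$ has parents in $G'_k$, use the mechanism $P_k(x_v\mid x_{Pa'_k(v)})$, taken to be uniform on parent values of probability zero. Each parent is linked to $v$. So if $k\equiv'_vl$, then (1) puts $v$ and all its parents in $A_{kl}$, and the two clients receive the same mechanism.

If $v$ is a source of $G'_k$, let it output independent coordinates $(Y^1,\dots,Y^K)$, where $Y^l$ has the law of $X_v$ under $P_l$. This mechanism does not depend on $k$. At client $k$, all children of $v$ use as $x_v$ the first coordinate whose law is that of $X_v$ under $P_k$. This choice depends only on the $\equiv'_c$-class of $k$ at a child $c$. Indeed, $k\equiv'_cl$ implies that $v$ is also a source of $G'_l$ and, by (1), that $v\in A_{kl}$.

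At client $k$ we obtain $P_k$, together with unused coordinates that are independent of everything else. These do not affect multi-information. By Lemma A.5, $\Gamma(\mathcal F)\subseteq\Gamma(\mathcal F')$. The reverse inclusion is symmetric. ∎

### A.4 Overlap under latent confounding

We use Gaussian models to find regret vectors common to two designs, and then return to discrete models.

**Lemma A.6.** *The regret vector of a Gaussian model of a design $\mathcal F$ lies in the closure of $\Gamma(\mathcal F)$.*

*Proof.* Let $\phi_n$ clip its argument to $[-n,n]$ and round it toward zero to a multiple of $1/n$. At each client, put
$$Y^n_j=\sum_i\lambda_{ij}\,\phi_n(Y^n_i)+\varepsilon_j .$$
The variables $\phi_n(Y^n_j)$ form a finite-valued model of the same design. By induction along the DAG, both $Y^n$ and $\phi_n(Y^n)$ converge almost surely to the Gaussian vector $X$. They are dominated by a constant times $\sum_j|\varepsilon_j|$, so they also converge in $L^2$. The chain rule gives
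$$\mathrm{KL}(Y^n\|X)=\sum_j\frac{\mathbb E\big[\big(\sum_i\lambda_{ij}(\phi_n(Y^n_i)-Y^n_i)\big)^2\big]}{2\operatorname{Var}\varepsilon_j}\longrightarrow0 .$$

The log-density $\log p_T$ of $X_T$ is quadratic. Therefore
$$h(Y^n_T)=-\mathrm{KL}(Y^n_T\|X_T)-\mathbb E\log p_T(Y^n_T)\longrightarrow h(X_T).$$
By data processing, the multi-information of $\phi_n(Y^n_T)$ has limit superior at most that of $X_T$. The matching lower bound holds because relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975). ∎

**Lemma A.7.** *Let $\mathcal F$ and $\mathcal F'$ be regret equivalent. There is a design $\mathcal F''$ with the same signature and the same client MAGs as $\mathcal F'$ such that $\overline{\Gamma(\mathcal F)}\cap\overline{\Gamma(\mathcal F'')}$ spans $W(\mathcal F)$. It satisfies (O) if $\mathcal F'$ does, and likewise for (P).*

*Proof.* **Construction.** Let $M'_k$ be the MAG of $G'_k$. The edge of $M'_k$ between $u$ and $v$ depends only on $G'_k\langle u\rangle$ and $G'_k\langle v\rangle$. The parent set of $v$ in $M'_k$ depends only on $G'_k\langle v\rangle$, and it grows with that subgraph.

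The design $\mathcal F''$ has one latent source $z^k_{uv}$ for each client $k$ and each edge $u\leftrightarrow v$ of $M'_k$. All clients share its mechanism. The graph $G''_l$ has the following edges:

- the directed edges of $M'_l$;
- the edge $z^k_{uv}\to x$, for $x\in\{u,v\}$, whenever $G'_k\langle x\rangle\subseteq G'_l\langle x\rangle$.

For observed $v$, let $\sim''_v$ be $\equiv'_v$. The parents of $v$ in $G''_l$ depend only on $G'_l\langle v\rangle$, and the observed edges follow the ancestral order of $G'$. So this is a design, and $\equiv''_v$ equals $\equiv'_v$.

Moreover, $G'_k\subseteq G'_l$ implies $G''_k\subseteq G''_l$. Under (O), every class of $\equiv'_v$ with two or more members contains client 1. Hence (O) and (P) are inherited.

**The MAG of $G''_l$ is $M'_l$.** By (M1), $G''_l$ and $G'_l$ have the same ancestral relations on $\mathbb V$. Every edge of $M'_l$ occurs in the latent projection of $G''_l$. It remains to exclude new adjacencies. Let $A\subseteq\mathbb V$ be closed under observed ancestors. We show that each closed district of $A$ for $G''_l$ lies within one for $G'_l$.

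Suppose $z^k_{uv}$ is a parent of both $u,v\in A$ in $G''_l$. Neither node is an ancestor of the other in $G'_k$, so they lie in one district of their observed ancestors in $G'_k$. The paths that witness this lie in $G'_k\langle u\rangle\cup G'_k\langle v\rangle$, and hence in $G'_l\langle u\rangle\cup G'_l\langle v\rangle$. So $u$ and $v$ lie in one district of $A$ for $G'_l$.

Next suppose $u\to v$ in $M'_l$ with $v\in A$. Since $v$ has no child among its ancestors, $u$ lies in the closed district of $v$ within the observed ancestors of $v$ in $G'_l$. Hence it also lies in the closed district of $v$ within $A$. These two observations give the required containment. Thus $\mathcal F''$ has the client MAGs and the signature of $\mathcal F'$.

**Common regret vectors.** Take a Gaussian model of $\mathcal F^{\rm sat}$ with coefficients close to zero and noise variances close to one. Its correlation matrices $\Sigma^k$ on $\mathbb V$ are close to the identity. We claim that
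$$\Sigma^k_{uv}=\Sigma^l_{uv}\quad\text{for all observed }u,v\in A'_{kl}.\tag{4}$$
For a linked pair this follows from (1). An unlinked pair in $A'_{kl}$ is unlinked at both clients, so both correlations vanish. Diagonal entries equal one.

The law $N(0,\Sigma^k)$ satisfies the m-separations of $M'_k$. Regress each variable on its parents in $M'_k$, and let $\Omega^k$ be the covariance matrix of the residuals. By (M2), its off-diagonal entries are supported on the bidirected edges. By (4), the regression coefficients of $v$ and the entry $\Omega^k_{vv}$ depend only on the $\equiv'_v$-class of $k$. Likewise, $\Omega^k_{uv}$ depends only on the classes of $k$ at $u$ and at $v$.

Use these regression coefficients on the observed edges of $\mathcal F''$. For each pair $u,v$ and each pair of classes at which $u\leftrightarrow v$ occurs, choose one client $k$ belonging to both classes. Give the standard normal variable $z^k_{uv}$ the coefficient $\sqrt{|\Omega^k_{uv}|}$ in that class at $u$, and the coefficient $\operatorname{sign}(\Omega^k_{uv})\sqrt{|\Omega^k_{uv}|}$ in that class at $v$. Set all other latent coefficients to zero.

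Give each mechanism of $v$ the noise variance $\Omega^k_{vv}$ minus the sum of its squared latent coefficients. This is positive because all $\Omega^k$ are close to the identity. The result is a Gaussian model of $\mathcal F''$ with residual covariance $\Omega^l$, and hence covariance $\Sigma^l$, at every client $l$.

The two Gaussian models have the same regret vector. By Lemmas A.5 and A.6, it lies in both closures. These vectors come from a nonempty open set of Gaussian parameters of $\mathcal F^{\rm sat}$. By analyticity, they span the same space as all of family 2, which is $W(\mathcal F)$. ∎

**Lemma A.8.** *Suppose $W(\mathcal F)=W(\mathcal F'')=W$, and $\overline{\Gamma(\mathcal F)}\cap\overline{\Gamma(\mathcal F'')}$ spans $W$. Then some open ball of $W$ lies in $\Gamma_q(\mathcal F)\cap\Gamma_q(\mathcal F'')$ for all sufficiently large $q$.*

*Proof.* Choose a basis $g_1,\dots,g_D$ in the intersection and put $g=\sum_i g_i$. Positive models approximate all finite-valued models. So there are $w_i\in\bigcup_q\Gamma_q(\mathcal F)$ so close to the $g_i$ that they form a basis in which $g$ has positive coordinates.

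By Theorem 3.1(b) and (3), some $\Gamma_q(\mathcal F)$ contains a ball of radius greater than $1+\sum_i\|w_i\|$. Let $c$ be its center. For all large $t$, we have $tg-c=\sum_it_iw_i$ with every $t_i\ge1$. The translate of the ball by $\sum_i\lfloor t_i\rfloor w_i$ contains the unit ball around $tg$. By (3), that unit ball lies in $\Gamma_q(\mathcal F)$ for all large $q$.

The same argument applies to $\mathcal F''$. Choose $t$ large enough for both. ∎

### A.5 The exact limit and its consequences

**Proof of Theorem 3.3.**

(a) Accept when the two steps of Section 3.2 return the signature of $\mathcal F$. Every design in the setting that violates $\Pi$ has a different signature, so Proposition 3.2 gives both claims.

For the other parts, let $\mathcal F'$ be a design in the setting that is regret equivalent to $\mathcal F$ and violates $\Pi$. Let $E$ be a test that is sound at $q$.

(c) Define $\mathcal F''$ to have the graphs $G'_k$, with $k\sim''_vl$ exactly when $v\in A_{kl}\cap A'_{kl}$. By (1), this intersection is closed under parents in $G'_k$, so it equals $A''_{kl}$. By (1) again, $\mathcal F''$ has the signature of $\mathcal F$. It violates $\Pi$. It also lies in the setting, because under (O) every class of $\equiv_v$ or $\equiv'_v$ with two or more members contains client 1.

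Take a model in $\Theta_q(\mathcal F)$. Each $P_k$ factorizes over $G'_k$. If $k\sim''_vl$, then $v$ and its parents in $G'_k$ lie in $A_{kl}$, so the two conditional distributions of $X_v$ agree. Hence $\Gamma_q(\mathcal F)\subseteq\Gamma_q(\mathcal F'')$.

By soundness and Lemma A.4, $E\cap\Gamma_q(\mathcal F'')$ is null in $W$. Thus $E\cap\Gamma_q(\mathcal F)$ is null. By Lemma A.4 again, $E$ accepts almost no model of $\mathcal F$.

(b) If the setting imposes (S), apply (c). Otherwise the design $\mathcal F''$ of Lemma A.7 lies in the setting and violates $\Pi$. For large $q$, Lemma A.8 gives a ball $\mathcal B\subseteq\Gamma_q(\mathcal F)\cap\Gamma_q(\mathcal F'')$. Soundness and Lemma A.4 make $E\cap\mathcal B$ null. So $\mathcal B\setminus E$ has positive measure in $W$, and by Lemma A.4 its preimage has positive measure in $\Theta_q(\mathcal F)$. ∎

**Proof of Corollary 3.5.** Two DAGs have the same d-separations exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). This makes the skeleton condition and condition 1 necessary. A parent of a node of $B'_{1k}$ is linked to that node and lies in $A'_{1k}$, so it lies in $B'_{1k}$. Hence condition 2 is necessary.

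Conversely, let $G'_k$ be the restriction in condition 1, and give each client $k\ge2$ the targets $\mathbb V\setminus B_{1k}$. All edges of $G$ inside $B_{1k}$ belong to $G_k$. With condition 2, this shows that non-targets keep their parents. So we have a design satisfying (S) and (O), with $A'_{1k}=B_{1k}$ for $k\ge2$.

Under (O), $A_{kl}=A_{1k}\cap A_{1l}$ for $k\ne l$, and likewise for the new design. Hence $A_{kl}$ and $A'_{kl}$ contain the same linked pairs, and the signatures agree.

Under (P), the class is a Markov equivalence class restricted by a consistent set of edge orientations. Meek's rules find exactly the orientations common to such a class (Meek, 1995a). ∎

**Proof of Proposition 3.6.** For $N\ge3$, the function $-x\log x$ changes by at most $(\log N)/N$ between consecutive multiples of $1/N$ in $[0,1]$. Replacing one record therefore changes each empirical entropy by at most $2\log n^k/n^k$. The vector $\hat m_k$ has $2^d$ coordinates, each involving at most $d+1$ entropies. So its $\ell_1$-sensitivity is at most $2^{d+1}(d+1)\log n^k/n^k$. Laplace noise with scale equal to this bound divided by $\epsilon$ gives $\epsilon$-differential privacy (Dwork et al., 2006).

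For a fixed positive model, the delta method shows that the released vector is $m+O_P(n^{-1/2})$. With probability tending to one, each of the finitely many tested functionals falls within the tolerance exactly when it vanishes at $m$. Proposition 3.2 completes the proof. ∎
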